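# Randomization and the Asymptotic Bayes Regret of Uncertainty Directed Trials for the Best Mean Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian uncertainty directed design (BUD) randomizes each patient with probabilities proportional to the $h$-th power of the expected information gain. Randomization is usually seen as a concession, and the myopic rule $h=\infty$ as the target. We show that, for the patients in the trial, this order can be reversed.

We study BUDs that reduce the posterior variance of the largest mean outcome among a fixed number of arms. Outcomes are binary, with independent beta priors whose parameters are at least one, or normal, with a common known variance and independent normal priors. As the sample size $T$ grows, the ratio of the Bayes regret of the BUD to the smallest possible Bayes regret is
$$1+\frac1{2h}+\int_0^1(1-y)\,T^{-y/(2h)}\,dy+o(1),$$
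uniformly over $h$ bounded away from zero. The myopic rule therefore loses a factor $3/2$, and every fixed finite $h>1$ eventually does better. The BUD matches backward induction to first order exactly when $h\to\infty$ and $h=o(\log T)$. In the same models, the myopic rule is first order optimal if entropy replaces variance.

## 1 Introduction

A response adaptive trial should learn about the treatments and should treat its own patients well. The second aim is measured by the Bayes regret, the expected total outcome lost by not giving every patient the best treatment. The design with the smallest Bayes regret is defined by backward induction, which is feasible only for small trials [2, 3]. Lai [7] showed that this minimum grows like an explicit multiple of $(\log T)^2$. He attained it with an upper confidence bound rule that uses the sample size $T$.

Ventz, Cellamare, Bacallado and Trippa [13] start from the first aim. Their BUDs fix an information metric and favor the arms whose next outcome is expected to increase it most. An exponent $h$ interpolates between balanced randomization and the myopic rule. For selecting a treatment they use the posterior entropy of the largest response rate, and they mention its posterior variance as an alternative. They leave open the asymptotic analysis of metrics that, like these two, are not additive over the arms.

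Several large sample results are related. Bonsaglio, Fortini, Ventz and Trippa [4] consider the sum of the posterior variances of the arm means. They prove that the allocation proportions converge and, for two arms, that they are asymptotically normal. For the entropy of the largest mean, Reddy, Celani and Vergassola [11] argue heuristically that the myopic rule meets the Lai–Robbins bound [8]. Barbier-Chebbah, Vestergaard, Masson and Boursier [1] prove this for a closed form approximation of that rule with normal outcomes. Kaufmann [6] proves the same bound for Bayesian index policies and examines their Bayes regret numerically.

These theorems hold the true means fixed. They do not determine the Bayes regret, which is dominated by treatment differences of order $T^{-\alpha}$ with $0<\alpha<1/2$.

We compute the Bayes regret, to first order, of the BUD based on the posterior variance of the largest mean. The setting is the conjugate binary and normal models of Section 2.1. The excess over Lai's minimum has two parts. The first is the cost of additional exploration, and it decreases with $h$. The second is the cost of staying on an inferior arm after the best arm has started badly, and it increases with $h$. Both vanish when $1\ll h\ll\log T$. A randomized design defined only through information is then asymptotically as good for its patients as backward induction, while the myopic rule that it approximates is not.

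## 2 Trial Design

Patients are assigned one at a time to arms $a\in\{0,\dots,K-1\}$, where $K\ge2$ is fixed. Patient $t$ receives arm $A_t$, and the outcome $Y_t$ is observed before the next assignment. We write $\Sigma_t$ for the data on the first $t$ patients and $N_{t,a}$ for the number of them on arm $a$. Arm $a$ has mean outcome $\theta_a$, and
$$M=\max_a\theta_a,\qquad \delta_a=M-\theta_a .$$

The information metric is $u(\Sigma_t)=-\mathrm{Var}(M\mid\Sigma_t)$. Its expected increment is
$$\Delta_t(a)=\mathrm{Var}\big(E[M\mid\Sigma_{t+1}]\ \big|\ \Sigma_t,\ A_{t+1}=a\big),$$
and the BUD with exponent $h>0$ uses
$$p_{t,a}=P(A_{t+1}=a\mid\Sigma_t)\ \propto\ \Delta_t(a)^h. \tag{1}$$
For $h=\infty$ it chooses uniformly among the maximizers of $\Delta_t$.

The Bayes regret is $R_T=E\sum_{t=1}^T\delta_{A_t}$, with $\theta$ drawn from the prior. Its infimum over all adaptive designs is $R_T^{\rm opt}$.

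### 2.1 Binary and normal outcomes

All results concern the following two models, with independent priors across arms.

- **Binary model.** $Y_t\sim\mathrm{Bernoulli}(\theta_{A_t})$, and $\theta_a$ has a beta prior whose parameters are at least one and sum to $n_{0,a}$. The variance function is $v(y)=y(1-y)$.
- **Normal model.** $Y_t\sim\mathcal N(\theta_{A_t},1)$, and $\theta_a$ has a normal prior with variance $1/n_{0,a}$. Here $v\equiv1$. Any common known variance reduces to this case by scaling.

The Kullback–Leibler divergence between the outcome laws with means $m$ and $x$ is $\mathrm{KL}(m,x)=\int_m^x(y-m)/v(y)\,dy$.

We write $E_t$ for posterior expectation and often omit the index $t$. The posterior of $\theta_a$ has mean $m_a$, standard deviation $s_a$, density $f_a$ and distribution function $F_a=1-\bar F_a$. Let $n_a=n_{0,a}+N_{t,a}$. The predictive variance of the next outcome on arm $a$ is $\sigma_a^2=(n_a+1)s_a^2$. In both models $s_a^2\le1/n_a$, $\sigma_a^2\ge1/(2n_a)$, and $\sigma_a$ is bounded above.

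Set
$$\gamma_a=\Delta_t(a)^{1/2},\qquad\beta=\frac1{2h},\qquad\kappa_a=\mathrm{Cov}(\theta_a,M\mid\Sigma_t).$$
Then $p_a/p_b=(\gamma_a/\gamma_b)^{1/\beta}$ if $\beta>0$. If $\beta=0$, then $p_a=0$ whenever $\gamma_a<\gamma_b$. Let $\ell$ be an arm with the largest posterior mean, let $d$ be an arm with the largest gain, and put $w_a=m_\ell-m_a$.

Finally, let $\pi_a$ and $\Pi_a$ be the prior density and distribution function of $\theta_a$. Summing over ordered pairs, define
$$g(y,x)=\sum_{a\ne b}\pi_a(y)\pi_b(y-x)\prod_{j\ne a,b}\Pi_j(y),\qquad Q=\int v(y)g(y,0)\,dy .$$
The constant $Q>0$ measures how likely the two best arms are to be nearly tied.

## 3 Asymptotic properties

All proofs are in the Supplementary Material. The first lemma bounds the gains in every posterior state. Let $J_a(x)=\frac{n_a+1}{n_a+2}\mathrm{KL}(m_a,x)$, so that $J_a(x)\ge(x-m_a)^2/4$.

**Lemma 1.** There are positive constants $c,C$, depending only on $K$ and the priors, such that for every arm $a$:

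(i) $\kappa_a/\sigma_a\le\gamma_a\le\sigma_a/(n_a+1)\le1/n_a$;

(ii) $e^{-K}E_t(\theta_a-m_\ell)_+^2\le\kappa_a\le C/n_d$, and $\gamma_\ell\ge cs_\ell^2$;

(iii) for $b\ne a$ and every possible mean $x\ge m_a$,
$$\gamma_a\le\frac{F_b(x)}{n_a}+\frac{C}{n_a\sigma_a}e^{-n_aJ_a(x)} .$$

These bounds give the allocation when the true means are fixed.

**Proposition 1.** Fix $h\in(0,\infty]$ and a true parameter $\theta=\lambda$ with a unique best arm $a$. In the binary model let $\lambda\in(0,1)^K$. For every $b\ne a$,
$$\frac{N_{t,b}}{\log t}\longrightarrow\frac{1+1/(2h)}{\mathrm{KL}(\lambda_b,\lambda_a)}\quad\text{a.s.}$$

The limit decreases with $h$ and equals the Lai–Robbins constant at $h=\infty$. On this evidence one would choose the myopic rule.

We now turn to the Bayes regret. Write $L=\log T$ and
$$\Upsilon(x)=\int_0^1(1-y)e^{-xy}\,dy ,$$
which decreases from $\Upsilon(0)=1/2$ to zero. The next lemma is Lai's lower bound [7], stated for the present priors.

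**Lemma 2.** $R_T^{\rm opt}\ge\{Q/2-o(1)\}L^2$.

The upper bound for the BUD allows the exponent to change during the trial.

**Proposition 2.** Fix $t_0\ge0$ and $\beta_0\in(0,\infty)$. Let (1) use a deterministic exponent $h_t$ at time $t$, with $0\le\beta_-\le1/(2h_t)\le\beta_+\le\beta_0$ for $t_0\le t<T$. Uniformly over such exponents,
$$R_T\le\frac Q2L^2\big\{1+\beta_++\Upsilon(\beta_-L)+o(1)\big\}.$$

**Proposition 3.** For a constant exponent, uniformly over $\beta\in[0,\beta_0]$,
$$R_T\ge\frac Q2L^2\big\{1+\beta+\Upsilon(\beta L)-o(1)\big\}.$$

**Theorem 1.** Consider either model of Section 2.1, the metric $-\mathrm{Var}(M\mid\Sigma_t)$, and any $h_0>0$. As $T\to\infty$, we have $R_T^{\rm opt}\sim\frac Q2(\log T)^2$. Moreover, uniformly over $h\in[h_0,\infty]$,
$$\frac{R_T}{R_T^{\rm opt}}=1+\frac1{2h}+\int_0^1(1-y)\,T^{-y/(2h)}\,dy+o(1). \tag{2}$$

**Corollary 1.** In the setting of Theorem 1:

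(i) The ratio in (2) tends to $3/2$ for $h=\infty$, and to $1+1/(2h)$ for each fixed finite $h$.

(ii) If the trial of size $T$ uses an exponent $h(T)\ge h_0$, the ratio tends to one if and only if $h(T)\to\infty$ and $h(T)=o(\log T)$.

(iii) The ratio tends to one for every schedule with $h_t\to\infty$ and $h_t=o(\log t)$. Such a design does not use $T$.

The following heuristic explains (2). Take unit variances, and suppose that arm $b$ trails the leader by a small amount $w$ at time $t$. Then $n_b\approx2(1+\beta)w^{-2}\log(tw^2)$, so exploring $b$ costs about $2(1+\beta)/(tw)$ per patient.

There is also a chance that $b$ is the better arm. The resulting posterior expected loss is about $\kappa_b/w\approx\gamma_b/w$. The myopic rule keeps $\gamma_b$ close to the leader's value $1/t$, so this loss is $1/(tw)$, half the cost of exploration. A randomized rule samples $b$ before its gain catches up with that of the leader. This multiplies the loss by about $(tw^2)^{-\beta}$.

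## 4 Applications and examples

*Binary outcomes.* With uniform priors,
$$Q=K(K-1)\int_0^1y^{K-1}(1-y)\,dy=\frac{K-1}{K+1}.$$
In a two-arm trial, backward induction loses asymptotically $(\log T)^2/6$ responses. So does the BUD with $h_t=\sqrt{\log(t+2)}$. The myopic rule loses $(\log T)^2/4$.

*Continuous outcomes.* With two arms and $\mathcal N(0,1/n_0)$ priors, $Q=\sqrt{n_0/\pi}$. The limiting ratios are those of the binary model, since the explicit terms in (2) involve neither $K$ nor the priors.

*Choice of the exponent.* The explicit terms in (2) are minimized at $h\sim\frac12\sqrt{\log T}$. This value lies in the range of Corollary 1(ii), although the theorem does not rank exponents within that range. The limits for fixed $h$ are approached slowly. For $h=5$, the value used in [4], the limit is $1.1$, but the integral in (2) is still about $0.40$ at $T=1000$.

## 5 Results beyond the variance metric

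The factor $3/2$ depends on the metric. Suppose that $u(\Sigma_t)$ is the negative posterior differential entropy of $M$, as in [11, 13]. Then $\Delta_t(a)$ is the posterior mutual information between $M$ and the next outcome on arm $a$.

**Theorem 2.** Consider either model of Section 2.1, the entropy metric, and any $h_0>0$. Uniformly over $h\in[h_0,\infty]$,
$$R_T\le\{1+1/h+o(1)\}\,R_T^{\rm opt}.$$
In particular, the myopic entropy rule satisfies $R_T\sim R_T^{\rm opt}$.

## 6 Discussion

An optimal Bayesian design never needs to randomize. Theorem 1 shows that a myopic approximation can need to, and it identifies how much randomization is required. Proposition 1 and Theorem 1 also show that almost sure allocation limits can rank designs differently from their average effect on patients.

The results are first order statements for fixed $K$, with no error bound at a given $T$. They assume immediate outcomes, and they average over the prior that the design uses. The comparison with backward induction concerns regret, not the final value of the information metric. For the entropy metric with finite $h$, only an upper bound is proved.

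## 7 Supplementary Material

Positive constants $c,C$ may depend on $K$, the priors and $\beta_0$, and may change between lines. A subscript $\eta$ indicates further dependence on $\eta$.

### Preliminaries

*Posterior distributions.* All posteriors are log-concave. By [10, Section 5], $f_a\le1/s_a$ and the first two of the following inequalities hold. The third follows from the density bound.
$$\min\{F_a(m_a),\bar F_a(m_a)\}\ge\frac1e,\qquad P(|\theta_a-m_a|\ge zs_a\mid\Sigma_t)\le e^{1-z},\qquad E_t(\theta_a-m_a)_+\ge\frac{s_a}8 . \tag{3}$$

Let $\tau_a(x)=E_t[\theta_a-m_a;\ \theta_a>x]\ge0$. Since $(vf_a)'(x)=-n_a(x-m_a)f_a(x)$, we have $\tau_a=vf_a/n_a$. Also
$$\bar F_a(x)\le e^{-n_a\mathrm{KL}(m_a,x)}\quad\text{for }x\ge m_a, \tag{4}$$
and likewise for the lower tail. For a beta variable $G/(G+G')$, with $G,G'$ independent gamma variables, this is Chernoff's bound for $(1-x)G-xG'$ with parameter $(x-m_a)/v(x)$.

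Stirling's formula gives
$$f_a(y)=\frac{\sqrt{n_av(m_a)/2\pi}}{v(y)}\exp\Big\{-n_a\mathrm{KL}(m_a,y)+O\Big(\frac1{n_av(m_a)}\Big)\Big\}, \tag{5}$$
with no error term in the normal model.

Let $I_\eta=[\eta,1-\eta]$ in the binary model and $I_\eta=\mathbb R$ in the normal model. For $y\in I_{\eta/2}$, (5) and $\mathrm{KL}(m,y)\le(y-m)^2/v(y)$ yield $f_a(y)\ge c_\eta\sqrt{n_a}\exp\{-C_\eta n_a(y-m_a)^2\}$. If $m_a\notin I_{\eta/4}$, the exponential absorbs the factor $\sqrt{n_a}$. Integrating over an interval of length $c_\eta n_a^{-1/2}$ gives
$$E_t(\theta_a-x)_+^2\ge\frac{c_\eta}{n_a}\exp\{-C_\eta n_a(x-m_a)^2\},\qquad x\in I_\eta . \tag{6}$$

*Prior integrals.* For $\Psi\ge0$,
$$E\sum_{b:\,\delta_b>0}\Psi(M,\delta_b)=\iint_{x>0}\Psi(y,x)g(y,x)\,dy\,dx .$$
The integral $\int g(y,x)\,dy$ is bounded, and $\int v(y)g(y,x)\,dy\to Q$ as $x\downarrow0$ by dominated convergence.

Put $k_\beta(x)=\int_0^{\log_+(Tx^2)}e^{-\beta z}dz$. Then $\int_0^1k_\beta(x)\,dx/x=\frac12L^2\Upsilon(\beta L)$. Values of $x$ above any fixed positive level contribute $O(L)$ to the next integral. Hence, uniformly in $\beta\ge0$,
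$$\iint_{x>0}\frac{v(y)k_\beta(x)}x\,g(y,x)\,dy\,dx=\frac Q2L^2\Upsilon(\beta L)+o(L^2). \tag{7}$$

For the lower bounds, fix a compact interval $I$ in the interior of the range of means. Let $\delta$ be the difference between the two largest means, and let
$$D=\big\{\theta\in I^K:\ T^{-1/2}e^{L^{5/6}}\le\delta\le e^{-L^{5/6}}\big\}.$$
On $\{\theta\in I^K\}$, the density of $(M,\delta)$ is obtained from $g$ by requiring $y,y-x\in I$ and replacing $\Pi_j(y)$ with $P(\theta_j\in I,\ \theta_j\le y-x)$. The gaps in $[T^{-1/2},1]$ that $D$ omits have logarithmic length $o(L)$. The same calculation therefore gives
$$E\Big[\frac{1_D}\delta\Big]=O(L),\qquad E\Big[1_D\frac{v(M)k_\beta(\delta)}\delta\Big]=\frac{Q_I}2L^2\Upsilon(\beta L)+o(L^2), \tag{8}$$
where $Q_I\uparrow Q$ as $I$ increases to the whole range.

We write $P_\lambda$, $E_\lambda$ and $R_T(\lambda)$ for probability, expectation and regret given $\theta=\lambda$.

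### Proof (Lemma 1)

Let $M_{-a}=\max_{j\ne a}\theta_j$. Since $M=M_{-a}+\int1\{M_{-a}\le x<\theta_a\}\,dx$, independence gives
$$\kappa_a=\int\tau_a(x)\prod_{j\ne a}F_j(x)\,dx . \tag{9}$$
Let $Y$ be the next outcome on arm $a$. The covariance of $Y$ and $E_t[M\mid Y]$ is $\kappa_a$, so $\gamma_a\ge\kappa_a/\sigma_a$ by the Cauchy–Schwarz inequality.

Let $q(y)$ be the standard deviation of $E_t[(\theta_a-y)_+\mid Y]$. Minkowski's inequality gives $\gamma_a\le E_t\,q(M_{-a})$. In the binary model every function of $Y$ is affine, so $q(y)=\sigma_a^{-1}\int_y^\infty\tau_a$. In the normal model the updated posterior mean is $\mathcal N(m_a,1/\{n_a(n_a+1)\})$, and we apply the Gaussian Poincaré inequality to it. In both cases $q(y)\le\sigma_a/(n_a+1)$, which proves (i).

The same arguments give $q(y)\le\bar\gamma_a(y)$, where
$$\bar\gamma_a(y)=\frac{E_t[v(\theta_a);\ \theta_a>y]}{n_a\sigma_a}\quad\text{or}\quad\bar\gamma_a(y)=\frac1{n_a}\Big\{E\,\bar\Phi\big(\sqrt{n_a+1}\,(y-m_a)+Z/\sqrt{n_a}\big)^2\Big\}^{1/2}$$
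in the binary and normal models, respectively. Here $Z$ is standard normal with tail $\bar\Phi$. Since $\bar\gamma_a$ is nonincreasing,
$$\gamma_a\le F_b(x)/n_a+\bar\gamma_a(x),\qquad b\ne a. \tag{10}$$
Part (iii) follows from (4) in the binary model. In the normal model, insert $\bar\Phi(z)\le e^{-\alpha z+\alpha^2/2}$ and minimize over $\alpha\ge0$.

For $x\ge m_\ell$, the product in (9) is at least $e^{-K}$ by (3). Moreover
$$\int_{m_\ell}^\infty\tau_a=E_t[(\theta_a-m_a)(\theta_a-m_\ell)_+]\ge E_t(\theta_a-m_\ell)_+^2 .$$
This proves the first inequality in (ii). The others follow from (i), (3) and $\gamma_a\le\gamma_d$. ∎

### Proof (Proposition 1)

Each posterior mean converges a.s. to an interior point. By Lemma 1, an arm used finitely often has gain bounded away from zero, while the gain of an arm used infinitely often tends to zero. Since $p_d\ge1/K$, the conditional Borel–Cantelli lemma shows that all arms are used infinitely often. Hence $m_j\to\lambda_j$ for all $j$, and eventually $\ell=a$ and $\gamma_a\asymp1/n_a$.

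Let $\mathrm{KL}_b=\mathrm{KL}(\lambda_b,\lambda_a)$ and $0<\epsilon<\mathrm{KL}_b$. Apply Lemma 1(iii) and (3) at a fixed $x$ slightly below $\lambda_a$. For some deterministic $c'>0$, eventually
$$\gamma_b/\gamma_a\le\max\big\{e^{-c'\sqrt{n_a}},\ te^{-n_b(\mathrm{KL}_b-\epsilon)}\big\}.$$
Consider such times at which $n_b(\mathrm{KL}_b-\epsilon)\ge(1+\beta+\epsilon)\log t$. If $h=\infty$, then $p_b=0$. Otherwise $p_b\le p_ae^{-2hc'\sqrt{n_a}}+t^{-1-2h\epsilon}$. The sum of this bound over $t$ has finite expectation, because each assignment to $a$ increases $n_a$ by one. So $b$ is assigned at finitely many of these times, and $\limsup N_{t,b}/\log t\le(1+\beta)/\mathrm{KL}_b$.

By [5], a count of adapted events is a.s. asymptotic to the sum of their conditional probabilities when that sum diverges. Hence $\sum_{t'<t}(1-p_{t',a})=O(\log t)$. Some $t'\in[t/2,t)$ therefore has $1-p_{t',a}=O(t^{-1}\log t)$, and at that time $\gamma_b\le t^{-1-\beta+o(1)}$. Lemma 1 and (5) also give $\gamma_b\ge\exp\{-n_b(\mathrm{KL}_b+o(1))\}$. This proves the matching lower bound. ∎

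### Proof (Lemma 2)

It suffices to consider designs with $R_T\le QL^2$. Constants may depend on $I$. Fix $\eta\in(0,1)$. For $\lambda\in D$ with best arm $a$ and second best arm $b$, let $\lambda'$ replace $\lambda_b$ by $\lambda_a+\eta\delta$. The Bretagnolle–Huber inequality for the event $\{N_{T,b}>T/2\}$ [9, Theorem 14.2 and Lemma 15.1] gives
$$R_T(\lambda)+R_T(\lambda')\ge\frac{\eta\delta T}4\exp\{-E_\lambda N_{T,b}\ \mathrm{KL}(\lambda_b,\lambda_b')\}.$$

The map $\lambda\mapsto\lambda'$ is injective with absolute Jacobian $\eta$, and the prior density is bounded above and below near $I^K$. So the left side has prior integral at most $C_\eta L^2$ over $D$. The subset $D'$ on which it exceeds $L^2/\delta$ therefore satisfies $E[1_{D'}/\delta]\le C_\eta$.

On $D\setminus D'$,
$$\delta\,E_\lambda N_{T,b}\ge\frac{2v(\lambda_a)}{(1+\eta)^2\delta}\{k_0(\delta)-o(L)\}.$$
Integrate using (8), then let $\eta\downarrow0$ and enlarge $I$. ∎

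### Proof (Proposition 2)

Fix a small $\eta\in(0,1/10)$. Choose $\Lambda$ large in terms of $\eta$, and then take $T$ large, so that in particular $n_a+1\le2T$. The first $t_0$ patients contribute $O(1)$. As in [12], we condition each later patient's regret on the data. The result is $X+r$, where
$$X=\sum_ap_aw_a,\qquad r=E_tM-m_\ell .$$

*STEP 1: Counting and near ties.* Given $\Sigma_t$, the assignment is independent of $\theta$, and it increases the count of the chosen arm by one. So, for $\Psi\ge0$,
$$E\sum_{t<T}p_{t,a}E_t\Psi(n_{t,a},\theta)\le E\sum_{i=0}^{T-1}\Psi(n_{0,a}+i,\theta). \tag{11}$$
Define
$$W=\sum_{a\ne b}p_an_a^{-1/2}E_t\frac1{1+n_a(\theta_a-\theta_b)^2}.$$
Each $\theta_a-\theta_b$ has a bounded prior density, so (11) gives $E\sum_tW_t\le CL$. By Jensen's inequality, for every pair $(a,b)$ of distinct arms,
$$\frac{p_an_a^{-1/2}}{1+n_a\{(m_a-m_b)^2+s_b^2\}}\le2W. \tag{12}$$

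We have $s_a/8\le w_a+E_t(\theta_a-m_\ell)_+$ and $(M-m_\ell)^2\le(\theta_\ell-m_\ell)^2+\sum_a(\theta_a-m_\ell)_+^2$. Lemma 1(ii) therefore gives
$$s_a\le C(w_a+n_d^{-1/2})\quad\text{for all }a,\qquad E_t(M-m_\ell)^2\le C/n_d . \tag{13}$$

Let $w_{\min}=\min_{b\ne\ell}w_b$. Call the state *settled* if $d=\ell$ and $w_{\min}\ge\Lambda n_\ell^{-1/2}$. In every other state,
$$\Lambda n_d^{-1/2}\le\eta X+C_\eta W. \tag{14}$$
To see this, recall that $p_d\ge1/K$. If $d=\ell$, apply (12) and (13) to $(d,b)$ with $w_b=w_{\min}$. If $d\ne\ell$ and $w_d\le K\Lambda n_d^{-1/2}/\eta$, apply them to $(d,\ell)$. In the remaining case use $X\ge w_d/K$.

Call an arm $a\ne\ell$ *regular* if $m_\ell\in I_\eta$ and $w_a\le\eta^2$. Let
$$\mathcal E=\{(y,x):\ y\notin I_{2\eta}\ \text{ or }\ x>\eta^2/2\}.$$
If $a$ is not regular, $|M-m_\ell|\le\eta w_a$ and $\delta_a\ge w_a/2$, then $(M,\delta_a)\in\mathcal E$. Since $g$ is bounded and has total mass $K-1$ on $x>0$,
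$$\iint_{x\ge T^{-1/2}}(\eta+1_{\mathcal E})\frac{L+k_0(x)}x\,g\,dy\,dx\le C\eta L^2+C_\eta L. \tag{15}$$

*STEP 2: The term $X$.* If some $a\ne\ell$ has $w_a<\Lambda n_d^{-1/2}$, the state is not settled, and (14) bounds the total contribution of such arms. If $\Lambda n_d^{-1/2}\le w_a<\Lambda n_a^{-1/2}$, then (12) and (13) for $(a,\ell)$ give $p_aw_a\le C_\eta W$.

It remains to treat an arm with $w:=w_a\ge\Lambda\max(n_a^{-1/2},n_d^{-1/2})$. Put $x=m_\ell-\eta w$ and $J=(1-\eta)J_a(x)\ge w^2/8$. We use Lemma 1(iii) only in the weaker form
$$\gamma_a\le\frac{F_\ell(x)}{n_a}+\frac{C_\eta}{n_a\sigma_a}e^{-n_aJ}. \tag{16}$$

Suppose that the first term in (16) is the larger. By (3) and Lemma 1(ii),
$$\frac{\gamma_a}{\gamma_\ell}\le\frac C{n_aw^2}\Big(\frac w{s_\ell}\Big)^2e^{-\eta w/s_\ell}\le e^{-\eta w\sqrt{n_\ell}/2}.$$
Hence $p_aw\le p_\ell w\exp\{-\eta w\sqrt{n_\ell}/(2\beta_0)\}\le C_\eta W$. The last step uses (12) for $(\ell,a)$ and $s_a\le w$.

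Suppose instead that the second term is the larger. Then
$$\frac{\gamma_a}{\gamma_\ell}\le\frac{C_\eta T}{n_a\sigma_a\sigma_\ell^2}e^{-n_aJ}.$$

- If $a$ is regular, the prefactor is at most $Tw^2/2$, and $J\ge(1-C\eta)w^2/\{2v(m_\ell)\}$. Also $Tw^2/2>1$. So either $p_a\le2/(Tw^2)$ or $n_aJ\le(1+\beta_+)\log(Tw^2/2)$.
- If $a$ is not regular, the prefactor is at most $T^4$. So either $p_a\le T^{-2}$ or $n_aw^2\le CL$.

By (13), the event $|M-m_\ell|+|\theta_a-m_a|\le\eta w$ has posterior probability at least $1-\eta$. On this event $|\delta_a-w|\le\eta w$ and $\delta_a\ge T^{-1/2}$. Each of the two bounds on $n_a$ then implies $n_a\le\bar n(M,\delta_a)$, where
$$\bar n(y,x)=x^{-2}\big\{2(1+\beta_+)v(y)k_0(x)+CL(\eta+1_{\mathcal E}(y,x))\big\}.$$
Consequently
$$p_aw\le T^{-2}w+(1+C\eta)\,E_t\Big[p_a\delta_a1\{n_a\le\bar n(M,\delta_a)\}+\frac2{T\delta_a};\ \delta_a\ge T^{-1/2}\Big].$$

Now sum over $a$ and $t$ and take expectations. The terms $T^{-2}w$ and $2/(T\delta_a)$ contribute $O(L)$. In (11), at most $\bar n+1$ values of the count satisfy $n_a\le\bar n$. Using (7) and (15), and moving the term $\eta X$ from (14) to the left, we obtain
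$$E\sum_tX_t\le\frac Q2L^2(1+\beta_+)+C\eta L^2+o(L^2). \tag{17}$$

*STEP 3: A bound on $r$.* By (13), $r\le Cn_d^{-1/2}$, so (14) handles the states that are not settled. In a settled state,
$$(1-p_\ell)r\le CX/\Lambda\le\eta X,$$
so only $p_\ell r$ remains.

Consider a settled state. By (13), $s_b\le Cw_b$ for $b\ne\ell$. More is true when $m_\ell\in I_\eta$: for any given $\epsilon>0$ and large enough $\Lambda$,
$$s_b\le\epsilon w_b\quad\text{for all }b\ne\ell. \tag{18}$$
Indeed, if $w_b<s_b/\epsilon$, then $n_bw_b^2\le\epsilon^{-2}$. Now (6) and Lemma 1(ii) give $s_b^2\le C_{\eta,\epsilon}/n_\ell\le C_{\eta,\epsilon}w_b^2/\Lambda^2$, a contradiction. We take $\epsilon\le\eta^2$.

Let $x_0=m_\ell-\eta w_{\min}$. By (3),
$$\int_{-\infty}^{x_0}F_\ell\le\frac{Cs_\ell^4}{(\eta w_{\min})^3}\le\frac\eta{n_\ell w_{\min}}.$$
Since $r=\int F_\ell\,(1-\prod_{b\ne\ell}F_b)$, it follows that
$$r\le\sum_{b\ne\ell}\frac{\omega_b}{n_\ell w_b},\qquad\omega_b=\eta+n_\ell w_b\int_{x_0}^\infty F_\ell\bar F_b . \tag{19}$$

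For $x\ge x_0$ we have $\tau_b(x)\ge(1-\eta)w_b\bar F_b(x)$. So (9) gives
$$\omega_b\le\eta+\frac{n_\ell\kappa_b}{(1-\eta)\prod_{j\ne\ell,b}F_j(x_0)}\le C, \tag{20}$$
where the last inequality uses (3) and Lemma 1(ii).

If $b$ is regular, the product in (20) is at least $1-C\eta$ by (18), and $\sigma_b\sigma_\ell\le v(m_\ell)+C\eta$. Lemma 1(i) gives $n_\ell\kappa_b\le\sigma_b\sigma_\ell\gamma_b/\gamma_\ell$. Therefore
$$\omega_b\le v(m_\ell)\,\gamma_b/\gamma_\ell+C\eta\quad\text{for regular }b. \tag{21}$$

*STEP 4: Summing the bound on $r$.* Multiply (19) by $p_\ell$. If $p_b\ge\Lambda p_\ell/(n_\ell w_b^2)$, the term for arm $b$ is at most $CX/\Lambda\le\eta X$. Otherwise
$$\gamma_b/\gamma_\ell\le(n_\ell w_b^2/\Lambda)^{-\beta_-}.$$

To treat these remaining terms, intersect $\{|\theta_\ell-m_\ell|\le\eta w_{\min}\}$ with one of two events.

- For regular $b$, require $|\theta_j-m_j|\le\eta w_j$ for all $j\ne\ell$. The intersection has posterior probability at least $1-C\eta$ by (18). On it, $|\delta_b-w_b|\le2\eta w_b$.
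- For other $b$, require $m_j-3s_j\le\theta_j\le m_j$ for all $j\ne\ell$. The intersection has probability at least $c$ by (3) and Chebyshev's inequality. On it, $w_b/2\le\delta_b\le Cw_b$ and $(M,\delta_b)\in\mathcal E$.

In both cases $\ell$ is the best arm and $n_\ell\delta_b^2\ge2\Lambda$. Hence, by (20) and (21),
$$p_\ell r\le C\eta X+p_\ell E_t\Big[1\{\delta_\ell=0\}\sum_{b\ne\ell}\Psi(n_\ell,M,\delta_b)\Big],$$
where
$$\Psi(n,y,x)=\frac{1\{nx^2\ge2\Lambda\}}{nx}\Big\{v(y)\Big(\frac{nx^2}{2\Lambda}\Big)^{-\beta_-}+C\eta+C1_{\mathcal E}(y,x)\Big\}.$$

For every arm $a$, comparison with an integral gives
$$\sum_{i<T}\Psi(n_{0,a}+i,y,x)\le\frac{v(y)k_{\beta_-}(x)+C(\eta+1_{\mathcal E})k_0(x)}x+Cx .$$
Thus (11), (7), (15) and (17) yield
$$E\sum_tr_t\le\frac Q2L^2\Upsilon(\beta_-L)+C\eta L^2+o(L^2).$$
Add (17) and let $\eta\downarrow0$. ∎

### Proof (Proposition 3)

Split each regret at the level $L^2n_a^{-1/2}$, and condition the upper part on the data. This gives $R_T=E(U+V)$ with nonnegative terms
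$$U=\sum_{t<T}\min\big(\delta_{A_{t+1}},\,L^2n_{t,A_{t+1}}^{-1/2}\big),\qquad V=\sum_{t<T}\sum_jp_{t,j}E_t\big(M-\theta_j-L^2n_{t,j}^{-1/2}\big)_+ .$$

Fix $I$ and allow constants to depend on it. Let the true parameter be $\lambda\in D$, with best arm $a$ and second best arm $b$. Write $v=v(\lambda_a)$ and
$$t_1=\lceil\delta^{-2}e^{L^{2/3}}\rceil,\qquad t_2=\lceil\delta^{-2}e^{L^{5/6}}\rceil .$$
All $o(\cdot)$ terms are uniform in $\lambda$ and $\beta$. Call a time $t\ge t_1$ *low* if $\gamma_b/\gamma_a<(L^{10}t\delta^2)^{-\beta}$.

*STEP 1: A typical event.* Generate the first $T$ outcomes of each arm in advance. Let $\Omega$ be the event on which the following hold up to time $T$.

- (G1) For every arm $j$, $\ n_j(m_j-\lambda_j)^2\le\{\log L+|\log(n_j\delta^2)|\}^{1/2}$. The right side is at most $2L^{1/2}$.
- (G2) For every $k$, each sum of $k$ consecutive centered outcomes of arm $b$ is at most $L\sqrt k$ in absolute value.
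- (G3) $\sum_{j\ne a}N_{T,j}+\sum_{t<T}(1-p_{t,a})\le L^2\delta^{-2}$.
- (G4) Arm $b$ is assigned at no more than $L^{-8}\delta^{-2}$ low times.
- (G5) If $\beta L\le\sqrt{\log L}$, arm $b$ is never assigned when $\gamma_b\le L^{-1/2}\gamma_d$.

Apply the maximal sub-Gaussian inequality on the blocks $e^k\le n_j\delta^2<e^{k+1}$. It shows that (G1) fails with probability at most $C\sum_{k\in\mathbb Z}\exp\{-c(\log L+|k|)^{1/2}\}=o(1)$. A union bound gives the same conclusion for (G2).

At a low time $p_b\le(L^{10}t\delta^2)^{-1}$, so Markov's inequality bounds the failure probability of (G4) by $1/L$. That of (G5) is at most $T\exp(-L\sqrt{\log L}/2)$. Finally, the sum in (G3) has mean at most $2R_T(\lambda)/\delta$. Hence
$$P_\lambda(\Omega^c)\le o(1)+2\delta R_T(\lambda)/L^2 .$$
Proposition 2 gives $R_T=O(L^2)$, so by (8),
$$E[1_D1_{\Omega^c}/\delta]=o(L). \tag{22}$$

From now on we work on $\Omega$. By (G1), $v(m_j)\ge c$ once $n_j\ge C\sqrt L$. For smaller $n_j$, use $\sigma_j^2\ge1/(2n_j)$. Thus, for every arm,
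$$s_j^2\ge c\min(1/L,\,1/n_j). \tag{23}$$

*STEP 2: Every inferior arm is explored.* For $t\in[t_1,T]$, (G3) provides a time $t'\in[t/2,t)$ with $1-p_{t',a}\le3L^2/(t\delta^2)=o(1)$. At time $t'$ we have $d=a$ and $n_a\sim t'$, so (13) gives $s_\ell^2\le C/t$. By (23) and (G3), every $j\ne a$ has $s_j^2\ge c\delta^2/L^2\gg1/t$. Hence $\ell=a$, and Lemma 1 gives
$$E_{t'}(\theta_j-m_a)_+^2\le C\gamma_j\le\frac Ct\Big(\frac{6L^2}{t\delta^2}\Big)^{\beta},\qquad j\ne a. \tag{24}$$

Take $t=t_1$. By (G1), $m_a=\lambda_a+o(\delta)$. Then (6), (24) and (G3) imply
$$\exp\{-Cn_j(\lambda_a-\lambda_j)^2-CL^{1/2}\}\le CL^2e^{-L^{2/3}} .$$
Counts do not decrease, so at all times $t\ge t_1$,
$$n_j(\lambda_a-\lambda_j)^2\ge cL^{2/3},\qquad j\ne a. \tag{25}$$

*STEP 3: Sharp approximations for $t\ge t_1$.* Put
$$z=\sqrt{n_b/v}\,(\lambda_a-m_b),\qquad H=\bar\Phi(z)/n_b,\qquad\varepsilon=\delta L^{-10}.$$
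The quantity $H$ changes only when arm $b$ is assigned. By (G1), (G3) and (25), we have $z\sim\delta\sqrt{n_b/v}$, $z\to\infty$ and $z\le CL$. In particular $\bar\Phi(z)\ge e^{-CL^2}$.

Since $n_a\sim t$, the number $\varepsilon\sqrt{n_a}$ exceeds every power of $L$. So $|m_a-\lambda_a|\le\varepsilon/2$ and $L^2n_a^{-1/2}\le\varepsilon$. By (3), the posterior probability of $|\theta_a-\lambda_a|>\varepsilon$ is at most $e^{-L^3}$.

The gap $\delta$ is smaller than every power of $1/L$. So (5) shows that $f_b$ is $1+o(1)$ times the $\mathcal N(m_b,v/n_b)$ density on $|y-m_b|\le L^2n_b^{-1/2}$. By (4), the mass outside this interval is at most $2e^{-L^4/2}$. A shift of the level by $2\varepsilon$ changes $z$ by $O(L^{-9})$. Therefore, uniformly for $|x-\lambda_a|\le2\varepsilon$,
$$\bar F_b(x)\sim\bar\Phi(z),\qquad\bar\gamma_b(x)\sim\sqrt v\,H,\qquad E_t(\theta_b-x)_+\sim\sqrt{\frac v{n_b}}\,\frac{\bar\Phi(z)}z\sim\frac{vH}\delta . \tag{26}$$
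In the normal model, the middle relation follows by restricting the expectation that defines $\bar\gamma_b$ to $|Z|\le L^2$.

By (25), (G1) and Chebyshev's inequality, $F_j(\lambda_a-\varepsilon)\to1$ for $j\ne a$. By (3), $\int_{\lambda_a-\varepsilon}^\infty\tau_a\sim s_a^2$. Hence (9) and Lemma 1(i) give $\gamma_a\sim\sqrt v/t$. Applying (10) to arm $b$ at $x=\lambda_a-\varepsilon$, and using (26), we obtain
$$\frac{\gamma_b}{\gamma_a}\le(1+o(1))\,tH,\qquad E_t\big(M-\theta_a-L^2n_a^{-1/2}\big)_+\ge(1-o(1))\frac{vH}\delta . \tag{27}$$

*STEP 4: The term $U$.* Use (24) with $t=T$ and $j=b$. Its left side is at least $\varepsilon^2\bar F_b(\lambda_a+2\varepsilon)$. By (26), $\bar\Phi(z)\le L^C(T\delta^2)^{-1-\beta}$ at time $t'$. Thus $z^2/2\ge(1+\beta)k_0(\delta)-O(\log L)$.

By (G3), every assignment to $b$ contributes $\delta$ to $U$. Hence
$$U\ge\delta N_{T,b}\ge\frac v\delta\{2(1+\beta)k_0(\delta)-o(L)\}. \tag{28}$$

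*STEP 5: The term $V$.* We show that
$$V\ge\frac v\delta\{k_\beta(\delta)-o(L)\}. \tag{29}$$
If $\beta L>\sqrt{\log L}$, then $k_\beta\le1/\beta=o(L)$ and there is nothing to prove. Assume the contrary, so that (G5) applies.

We first show that $b$ is not oversampled before $t_1$. Suppose that $t<t_1$ and $n_b\delta^2\ge L^{3/4}$. Then $m_b=\lambda_b+o(\delta)$, and there are two cases.

- Suppose $m_\ell\ge\lambda_a-\delta/4$. Apply Lemma 1(iii) at $x=\lambda_a-\delta/2$. We have $F_\ell(x)\le16s_\ell^2/\delta^2$, and $\gamma_\ell\ge cs_\ell^2\ge c/t_1$ by (23). Hence
$$\gamma_b/\gamma_\ell\le CL^{-3/4}+Ce^{L^{2/3}-cL^{3/4}}\le L^{-1/2}.$$
- Suppose $m_\ell<\lambda_a-\delta/4$. Then $m_a<\lambda_a-\delta/4$, and (G1) forces $\nu:=n_a\delta^2\le\log L$. By Lemma 1, (6) and (G1),
$$\gamma_a\ge cE_t(\theta_a-\lambda_a)_+^2\ge\frac{c\delta^2}\nu e^{-C(\log L+|\log\nu|)^{1/2}}\ge\delta^2L^{-1/4}.$$
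  On the other hand, $\gamma_b\le1/n_b\le\delta^2L^{-3/4}$.

In both cases (G5) excludes an assignment to $b$. So $n_b\le L^{3/4}\delta^{-2}+1$ at time $t_1$, and
$$H_{t_1}\ge\delta^2e^{-CL^{3/4}}\ge1/t_2 . \tag{30}$$

Next we show that $H$ varies slowly after $t_1$. Consider $k\le2L^{-8}\delta^{-2}$ consecutive assignments to $b$. By (G2), they change $n_b(\lambda_a-m_b)$ by at most $k\delta+L\sqrt k\le CL^{-3}/\delta$. Since $n_b\ge\delta^{-2}$, they change $n_b$ by a factor $1+O(L^{-8})$ and $z$ by $O(L^{-3})$. So they change $H$ by a factor $1+o(1)$.

Let $\varphi(t)=t^{-1}(L^{10}t\delta^2)^{-\beta}$, a decreasing function, and take $t\ge t_2$. Suppose that $b$ was assigned at some time in $[t_1,t)$ that was not low, and let $t'$ be the last such time. Then $H_{t'}\ge(1-o(1))\varphi(t')$ by (27), and $H_t\sim H_{t'}$ by (G4). If there is no such time, then $H_t\sim H_{t_1}$ and (30) applies. In both cases
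$$H_t\ge(1-o(1))\varphi(t).$$

By (27),
$$V\ge(1-o(1))\frac v\delta\sum_{t_2\le t<T}p_{t,a}\varphi(t).$$
By (G3), replacing $p_{t,a}$ by one changes the sum by at most $L^2/(t_2\delta^2)=o(1)$. Since $L^{-10\beta}\to1$, the resulting sum is $k_\beta(\delta)-o(L)$. This proves (29).

*STEP 6: Integration.* Add (28) and (29) and integrate over $D\cap\Omega$. By (8) and (22),
$$R_T\ge\frac{Q_I}2L^2\{1+\beta+\Upsilon(\beta L)\}-o(L^2).$$
Enlarging $I$ completes the proof. ∎

### Proof (Theorem 1 and Corollary 1)

Proposition 2 with $h=\sqrt L$, together with Lemma 2, gives $R_T^{\rm opt}\sim QL^2/2$. Propositions 2 and 3 then give (2). Parts (i) and (ii) of the corollary follow because $\Upsilon$ is positive and decreases from $1/2$ to zero.

For (iii), fix $\epsilon>0$ and choose $t_0$ such that $0<1/(2h_t)\le\epsilon$ for $t\ge t_0$. Apply Proposition 2 with $\beta_+=\epsilon$ and $\beta_-=\min_{t_0\le t<T}1/(2h_t)$, for which $\beta_-L\to\infty$. Then let $\epsilon\downarrow0$. ∎

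### Proof (Theorem 2)

In this proof $\gamma_a$ denotes the mutual information $\Delta_t(a)$ and $\beta=1/h$. Thus again $p_a\propto\gamma_a^{1/\beta}$. Up to and including (20), the proof of Proposition 2 uses the gains only through Lemma 1(ii) and (16). We verify these, and then replace (21).

*STEP 1: Upper bounds on the gain.* Let $\iota(y)$ be the mutual information between $\max(\theta_a,y)$ and the next outcome $Y$ on arm $a$. By data processing, $\iota$ is nonincreasing and is at most the information between $\theta_a$ and $Y$. The latter is at most $s_a^2/\sigma_a^2$ in the binary model and equals $\frac12\log(1+1/n_a)$ in the normal model. Since $M_{-a}$ is independent of $(\theta_a,Y)$,
$$\gamma_a\le E_t\,\iota(M_{-a})\le\min\{1/n_a,\ F_b(x)/n_a+\iota(x)\},\qquad b\ne a.$$

For $x\ge m_a$ we claim that
$$\iota(x)\le C\sigma_a^{-2}E_t[(\theta_a-m_a)^2+s_a^2;\ \theta_a>x].$$
In the binary model, bounding Kullback–Leibler divergence by chi-square divergence gives
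$$\sigma_a^2\iota(x)\le E_t[(\theta_a-m_a)^2;\ \theta_a>x]+\tau_a(x)^2/F_a(x).$$
The claim then follows from (3) and the Cauchy–Schwarz inequality. In the normal model, $\iota(x)$ is at most the mean divergence of the conditional law of $Y$ from its law given $\theta_a\le x$. By convexity this is at most $E_t[(\theta_a-\theta_a')^2;\ \theta_a>x]$, where $\theta_a'$ is an independent posterior draw. This proves the claim.

Hölder's inequality and (3) now give $\iota(x)\le C_\eta n_a^{-1}\bar F_a(x)^{1-\eta}$. Together with (4), this proves (16).

*STEP 2: Lower bounds on the gain.* Pinsker's inequality, or its Gaussian analogue, gives $\gamma_a\ge c\,\mathrm{Var}_t(E_t[\theta_a\mid M])$. So, for any square integrable $\psi(M)$,
$$\mathrm{Cov}_t(\theta_a,\psi(M))^2\le C\gamma_a\mathrm{Var}_t\,\psi(M). \tag{31}$$

The first inequality in Lemma 1(ii) does not involve the metric. With (3), it implies $\mathrm{Var}_tM\le C\max_a\kappa_a$. Taking $\psi(M)=M$ in (31) gives $\max_a\kappa_a\le C\gamma_d\le C/n_d$.

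The covariance of $\theta_\ell$ and $1\{M>m_\ell\}$ is $\tau_\ell(m_\ell)\prod_{j\ne\ell}F_j(m_\ell)\ge cs_\ell$. So (31) also gives $\gamma_\ell\ge cs_\ell^2$, and Lemma 1(ii) holds.

*STEP 3: Replacing (21).* Consider a settled state and a regular arm $b$. We show that $\omega_b\le2\eta$. Put $\varsigma=n_\ell^{-1/2}$ and $x_1=m_\ell+B\varsigma$. We choose $B$ large in terms of $\eta$, then $\epsilon$ in (18) small, and finally $\Lambda\ge2B$ large.

A log-concave law has nonincreasing mean residual life. By (3), this gives $E_t(\theta_j-y)_+\le Cs_j\bar F_j(y)$ for $y\ge m_j$. Let $\bar\kappa=\max_{j\ne\ell}\int_{x_1}^\infty\tau_j$. For $j\ne\ell$, (18) then yields
$$E_t(\theta_j-x_1)_+^2\le Cs_j\int_{x_1}^\infty\bar F_j\le C\epsilon\bar\kappa .$$
Also $E_t(\theta_\ell-x_1)_+^2\le C\varsigma^2e^{-B}$ by (3).

Apply (31) with $\psi(M)=(M-x_1)_+$ to the arm attaining $\bar\kappa$. The covariance is at least $e^{-K}\bar\kappa$, and every gain is at most $\gamma_\ell\le\varsigma^2$. Hence $\bar\kappa^2\le C\varsigma^2(\varsigma^2e^{-B}+\epsilon\bar\kappa)$, and so
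$$\int_{x_1}^\infty\bar F_b\le\frac{\bar\kappa}{w_b}\le C(e^{-B/2}+\epsilon)\frac{\varsigma^2}{w_b}. \tag{32}$$

It remains to bound the integral over $[x_0,x_1]$. The identity $\tau_b=vf_b/n_b$ and the residual life bound show that the hazard $f_b/\bar F_b$ is at most $C_\eta n_bw_b$ on $[m_b,m_b+2w_b]$. This interval contains $[x_0,x_1+B\varsigma]$.

If $n_bw_b\varsigma\le1/B$, the hazard there is at most $C_\eta/(B\varsigma)$. Since $F_\ell(y)\le e^{1-(m_\ell-y)/\varsigma}$ for $y\le m_\ell$,
$$\int_{x_0}^{x_1}F_\ell\bar F_b\le C_\eta B\varsigma\,\bar F_b(x_1)\le C_\eta\int_{x_1}^{x_1+B\varsigma}\bar F_b ,$$
and (32) applies.

If $n_bw_b\varsigma>1/B$, then (4) gives $\bar F_b(x_0)\le e^{-n_bw_b^2/8}\le e^{-w_b/(8B\varsigma)}$. Hence
$$\int_{x_0}^{x_1}F_\ell\bar F_b\le(B+1)\varsigma\,e^{-w_b/(8B\varsigma)}.$$
Since $w_b\ge\Lambda\varsigma$, this is an arbitrarily small multiple of $\varsigma^2/w_b$ when $\Lambda$ is large.

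In both cases $\omega_b\le2\eta$. Step 4 of Proposition 2 therefore holds with the term containing $v(y)$ deleted from $\Psi$, and gives $E\sum_tr_t\le C\eta L^2+o(L^2)$. Add (17), let $\eta\downarrow0$, and use $R_T^{\rm opt}\sim QL^2/2$. ∎
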